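\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\M{\mathbb{M}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{What Happens to the Tangent Spaces of a Manifold\\ Under a Near-Isometry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a smooth map from $\R^n$ to $\R^m$ preserve squared distances on a closed $k$-dimensional submanifold up to a factor $1\pm\Delta$, with $\Delta\le1/4$. For linear maps, Eftekhari and Wakin bounded the change in the cosine of the angle between two tangent spaces, and suggested that a bound proportional to $\Delta$ might hold. We show that it does not. For linear maps of norm at most $\sigma$, with $\sigma\ge2$ and $n\ge m\ge k+4$, we determine the worst-case change up to absolute constants, at every distance between the two points. For points no farther apart than the reach, it is
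\[
\min\Big\{1,\ \sqrt\Delta\,\big(\min\{m-k,\log(1/\Delta)\}+\log\sigma\big)\Big\}.
\]
The upper bound extends to nonlinear maps that shrink the reach by a factor of at most $2\sigma$. For a random pair of points both logarithms disappear: under every smooth near-isometry, the root-mean-square change is at most a constant times $k\sqrt\Delta$ times the ratio of diameter to reach.
\end{abstract}

\noindent{\bf Keywords.} Manifolds, reach, bi-Lipschitz maps, principal angles, dimensionality reduction.

\medskip
\noindent{\bf AMS Subject Classification.} 53A07, 51F30, 41A17, 94A12.

\section{Introduction}

Let $\M\subset\R^n$ be a smooth compact submanifold of dimension $k\ge1$ without boundary. Suppose that a smooth map $\Phi:\R^n\to\R^m$ is a \emph{near-isometry} on $\M$, meaning that
\begin{equation}\label{eq:iso}
(1-\Delta)\|x-y\|^2\le\|\Phi(x)-\Phi(y)\|^2\le(1+\Delta)\|x-y\|^2,\qquad\forall x,y\in\M,
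\end{equation}
for some $0<\Delta\le1/4$. Then $\M':=\Phi(\M)$ is also a smooth compact $k$-dimensional submanifold without boundary, and in particular $m>k$. For $p,q\in\M$, set
\[
\E(p,q):=\Big|\cos\angle\big[\T_{\Phi(p)}\M',\T_{\Phi(q)}\M'\big]-\cos\angle\big[\T_p\M,\T_q\M\big]\Big|,
\]
where $\angle$ is the largest principal angle. Condition \eqref{eq:iso} controls $\Phi$ on chords, and hence on each tangent space separately. It gives no direct control on the sum of two tangent spaces, which is what $\E(p,q)$ depends on.

Eftekhari and Wakin \cite[Propositions 4 and 5]{EW} proved that $\E$ vanishes for an exact isometry and that, for linear $\Phi$,\footnote{We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Such constants never depend on $k$, $m$ or $n$. Vector norms are Euclidean and operator norms are spectral.}
\begin{equation}\label{eq:EW}
\E(p,q)\lesssim\sqrt\Delta+\max\{1,\|\Phi\|\}^4\cdot\frac{\|p-q\|^2}{\rch(\M)^2},
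\end{equation}
where $\rch(\M)$ is the reach. They pointed out that the right side does not tend to zero with $\Delta$, and suggested that there may be a bound proportional to $\Delta\|p-q\|^2$ \cite[Section 4]{EW}.

\begin{itemize}
\item \textbf{Question:} How far can \eqref{eq:EW} be improved?
\end{itemize}

We answer this up to absolute constants for linear maps with $\|\Phi\|\le\sigma$, provided that $\sigma\ge2$ and $n\ge m\ge k+4$. Theorem~\ref{thm:upper} implies that
\begin{equation}\label{eq:simple}
\E(p,q)\lesssim\sqrt\Delta\left(\frac{\|p-q\|}{\rch(\M)}\cdot\min\Big\{m-k,\log\frac1\Delta\Big\}+\log\sigma\right).
\end{equation}
This bound tends to zero with $\Delta$, and the fourth power of the norm in \eqref{eq:EW} has become a logarithm. The full statement of Theorem~\ref{thm:upper} is more precise for very close and very distant points, and Theorem~\ref{thm:lower} matches it at every distance with explicit examples. In particular, the suggested bound is false. Even $\E\lesssim\sqrt\Delta$ fails in high codimension, for maps of norm at most $2$ and points within one reach of each other.

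The two logarithms in \eqref{eq:simple} have different causes. The first comes from two distant parts of the manifold interacting at many pairs of scales, and the number of pairs that can contribute is limited by the codimension. The second comes from a logarithmic spiral at a single point. Theorem~\ref{thm:typical} shows that neither appears for a random pair of points.

Section~\ref{sec:concepts} collects the facts that we use, and Section~\ref{sec:results} states the results. Section~\ref{sec:discussion} explains the proofs and their relation to earlier work, and Section~\ref{sec:applications} turns to dimensionality reduction. The proofs are in the appendices.

\section{Necessary Concepts}\label{sec:concepts}

For $k$-dimensional subspaces $\mathbb A,\mathbb B$, with $e$ and $v$ ranging over their unit spheres,
\[
\cos\angle[\mathbb A,\mathbb B]=\min_e\max_v\langle e,v\rangle,\qquad
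D[\mathbb A,\mathbb B]:=\max_e\min_v\|e-v\|.
\]
Thus $D^2=2-2\cos\angle$. The cosine is also the smallest singular value of the matrix of inner products between orthonormal bases of the two subspaces.

The \emph{reach} of $\M$ is the supremum of the $\tau$ such that every point at distance less than $\tau$ from $\M$ has a unique nearest point on $\M$. We need three known facts.
\begin{itemize}
\item[(R1)] $\rch(\M)\ge\tau$ if and only if $\dist(y-x,\T_x\M)\le\|y-x\|^2/(2\tau)$ for all $x,y\in\M$ \cite[Theorem 4.18]{Federer}.
\item[(R2)] If $\rch(\M)\ge\tau$ and $\gamma$ is a unit-speed geodesic, then $\gamma''$ is normal to $\M$ and $\|\gamma''\|\le1/\tau$. The inequality follows from (R1) by Taylor expansion.
\item[(R3)] If $\rch(\M)\ge\tau$, then $D[\T_x\M,\T_y\M]\le\|x-y\|/\tau$ \cite[Corollary 3]{BLW}.
\end{itemize}
If $\Phi$ is linear, then $\dist(\Phi(y-x),\Phi\T_x\M)\le\|\Phi\|\dist(y-x,\T_x\M)$. So (R1) and \eqref{eq:iso} give at once
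\begin{equation}\label{eq:linreach}
\rch(\M')\ge(1-\Delta)\rch(\M)/\|\Phi\|.
\end{equation}

We also use the Borsuk--Ulam theorem \cite{Matousek}: a continuous odd map from the unit sphere of $\R^{m+1}$ to $\R^m$ has a zero. Consequently, a continuous map $F$ from a sphere to a sphere of the same dimension is onto if $F(e)\ne F(-e)$ for all $e$. (If $F$ missed a point, we could compose it with stereographic projection and take the odd part.)

\section{Results}\label{sec:results}

Given $d>0$ and $\sigma\ge2$, set $\eps:=\sqrt\Delta$ and $h:=\min\{d,1\}$, and define
\[
H:=d\eps\cdot\min\Big\{m-k,\ \log\Big(1+\frac{h^2}{d\eps}\Big)\Big\},\qquad
\rho:=\eps\log\Big(1+\sigma\min\Big\{1,\frac d\eps\Big\}\Big),
\]
\begin{equation}\label{eq:B}
\mathcal B:=\min\big\{1,\ H+h\rho+\rho^2\big\}.
\end{equation}
Here $d$ is the distance between the two points in units of the reach. Our first result, proved in Appendix~\ref{app:upper}, does not require linearity.

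\begin{theorem}\label{thm:upper}
\textbf{\emph{(Tangent spaces under near-isometry)}}
Let $\M$ and $\Phi$ satisfy \eqref{eq:iso} with $0<\Delta\le1/4$. Let $0<\tau\le\rch(\M)$ and $\sigma\ge2$. Suppose that $\Phi$ is linear with $\|\Phi\|\le\sigma$ or, more generally, that $\rch(\M')\ge\tau/(2\sigma)$. Then, for distinct $p,q\in\M$ and $d=\|p-q\|/\tau$,
\[
\E(p,q)\lesssim\mathcal B.
\]
\end{theorem}

The bound \eqref{eq:simple} follows because $h^2\le d$ and $\min\{1,h\rho+\rho^2\}\le2\rho$. Also, $H\le d^2$ and $\rho\le\sigma d$, so $\mathcal B\lesssim\sigma^2d^2$ and Theorem~\ref{thm:upper} contains \eqref{eq:EW} up to the constant.

The next result, proved in Appendix~\ref{app:lower}, shows that nothing more can be gained, even for linear maps of spheres.

\begin{theorem}\label{thm:lower}
\textbf{\emph{(Matching examples)}}
Let $k\ge1$, $n\ge m\ge k+4$, $0<\Delta\le1/4$, $\sigma\ge2$ and $d>0$. There exist a smooth submanifold $\M\subset\R^n$ diffeomorphic to the $k$-sphere with $\rch(\M)\ge1$, points $p,q\in\M$ with $\|p-q\|=d$, and a linear map $\Phi:\R^n\to\R^m$ with $\|\Phi\|\le\sigma$ that satisfies \eqref{eq:iso}, such that
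\[
\E(p,q)\gtrsim\mathcal B.
\]
\end{theorem}

For $d=1$, the quantity $\mathcal B$ is comparable to the expression in the abstract. Taking $\sigma=2$ and $m-k\ge\max\{4,\log(1/\Delta)\}$ gives a change of order $\sqrt\Delta\log(1/\Delta)$. Taking $\sigma=\exp(1/\sqrt\Delta)$ gives a change of constant order, however small $\Delta$ is. By \eqref{eq:simple}, a norm exponential in $1/\sqrt\Delta$ is necessary for such a change when $d\le1$ and $\Delta$ is small.

These examples are concentrated near two points. The last result, proved in Appendix~\ref{app:typical}, shows that the logarithms cannot occur on average. It assumes nothing about the norm of $\Phi$ or the reach of $\M'$.

\begin{theorem}\label{thm:typical}
\textbf{\emph{(Random pairs of points)}}
Let $\M$ and a smooth map $\Phi$ satisfy \eqref{eq:iso} with $0<\Delta\le1/4$. Draw $p,q$ independently from the normalized volume of $\M$, and then draw independent uniform unit vectors $e\in\T_p\M$ and $v\in\T_q\M$. Then
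\[
\Big(\mathbb E\,\big|\langle D\Phi(p)e,D\Phi(q)v\rangle-\langle e,v\rangle\big|^2\Big)^{1/2}\lesssim\sqrt\Delta\,\frac{\diam(\M)}{\rch(\M)},
\]
\[
\big(\mathbb E\,\E(p,q)^2\big)^{1/2}\lesssim k\sqrt\Delta\,\frac{\diam(\M)}{\rch(\M)}.
\]
For every $\Delta\in(0,1/4]$, there are a closed curve in $\R^4$ with reach at least $1$ and diameter at most $9$, and a linear map to $\R^3$ of norm $\sqrt2$ satisfying \eqref{eq:iso}, for which $(\mathbb E\,\E(p,q)^2)^{1/2}\gtrsim\sqrt\Delta$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof of \eqref{eq:EW} replaces tangent vectors with chords of one fixed length and applies polarization. We keep the polarization step but use all dyadic lengths. Take $d=\tau=1$. When the length of a chord at $p$ is halved from $2a$ to $a\ge\eps$, its direction changes by $O(a)$, both in $\M$ and in $\M'$. A change at scale $a$ near $p$ and a change at scale $b$ near $q$ together contribute $O(\min\{ab,\Delta/(ab)\})$ to the error. This peaks on the hyperbola $ab=\eps$, which contains about $\log(1/\Delta)$ dyadic pairs. The matrix of contributions is nearly triangular, and a Borsuk--Ulam argument shows that any $m-k+1$ of its rows, apart from the first and last few, are nearly dependent. This yields the alternative bound $m-k$.

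Summation along a hyperbola is a standard device for functions of mixed smoothness. The closest result that we know is due to Babenko, Korneichuk and Pichugov \cite{BKP}, who showed that Landau--Kolmogorov inequalities for mixed derivatives in the uniform norm need a logarithmic factor. In the case relevant here (two variables, orders one and two), they place its exponent between $1/2$ and $1$. Our setting differs in that the function must be a difference of two Gram kernels and must satisfy \eqref{eq:iso} at all scales. The dependence on codimension comes from this extra structure.

Below the scale $\eps$, each halving can turn a chord of $\M'$ by $O(\eps)$, until the reach of $\M'$ takes over at scale $\eps/\sigma$. This accounts for $\rho$. The example that attains it adapts the logarithmic spiral familiar from John's work on rotation and strain \cite{John}. We realize the spiral by a linear map that magnifies a small perturbation of a sphere. The absence of logarithms in Theorem~\ref{thm:typical} is in the spirit of John's mean-oscillation estimate and of the rigidity theorem of Friesecke, James and M\"uller \cite{FJM}. Those results, like the approximation theorem of Alestalo, Trotsenko and V\"ais\"al\"a \cite{ATV}, compare a map with a single rigid motion, with constants that depend on the ambient dimension. We do not use them.

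Some lower bound on $\sigma$ is needed in Theorem~\ref{thm:lower}. If $\Phi$ is linear with $\|\Phi\|\le1$, then the form $I-\Phi^T\Phi$ is positive semidefinite and is at most $\Delta$ on unit tangent vectors. Cauchy--Schwarz gives $|\langle\Phi e,\Phi v\rangle-\langle e,v\rangle|\le\Delta$ for any two such vectors, and so $\E\lesssim\Delta$. We make no claim of sharpness for $\sigma<2$ or $m<k+4$, or for the factor $k$ in Theorem~\ref{thm:typical}.

\section{Applications in Dimensionality Reduction}\label{sec:applications}

Maps satisfying \eqref{eq:iso} can be drawn at random \cite{BW} or fitted to data by constraining their action on chords \cite{NuMax}. For random matrices, preservation of principal angles can be proved directly, since with high probability such a matrix is a near-isometry on the sum of two given subspaces \cite{JLG,XLG}; see also \cite{LGG} on tangent planes. Our examples do not contradict those results. They show that such guarantees use more than the preservation of distances on the manifold.

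For a fitted map, \eqref{eq:iso} may be all that is known. If its columns have norm at most one, then $\|\Phi\|\le\sqrt n$, and \eqref{eq:simple} gives
\[
\E(p,q)\lesssim\sqrt\Delta\,\log(n/\Delta)\qquad\text{whenever }\|p-q\|\le\rch(\M).
\]
By comparison, if $\|\Phi\|$ is of order $\sqrt{n/m}$, then \eqref{eq:EW} is informative only for $\|p-q\|\lesssim(m/n)\rch(\M)$.

\appendix

\section{Proof of Theorem \ref{thm:upper}\\ (Tangent Spaces Under Near-Isometry)}\label{app:upper}

Rescale both spaces so that $\tau=1$. By \eqref{eq:linreach}, we have $\rch(\M')\ge1/(2\sigma)$ in the linear case too. Since $\E\le1$, it suffices to prove that $\E(p,q)\lesssim H+h\rho+\rho^2$.

Two ranges of $d$ are immediate. If $d\eps\ge1$, then $H\ge\log2$. If $\sigma d\le\eps$, then $\rho\ge\sigma d\log2$, while (R3) applied to $\M$ and $\M'$ shows that both cosines are $1-O(\sigma^2d^2)$. We therefore assume that
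\begin{equation}\label{eq:range}
\eps/\sigma<d<1/\eps,\qquad\text{and hence}\qquad\rho\ge\eps\log2.
\end{equation}

It is convenient to follow a point and its image together. For $x\in\M$, let $\hat x=(x,\Phi(x))$. Write vectors in $\R^n\times\R^m$ as $\xi=(\xi^\circ,\xi^\Phi)$, and define
\[
Q(\xi,\zeta):=\langle\xi^\Phi,\zeta^\Phi\rangle-\langle\xi^\circ,\zeta^\circ\rangle.
\]
Then
\begin{equation}\label{eq:Qbasic}
|Q(\xi,\zeta)|\le\|\xi\|\|\zeta\|,\qquad\|\xi\|^2=2\|\xi^\circ\|^2+Q(\xi,\xi).
\end{equation}
Suppose that $\xi=\sum_ic_i\hat x_i$ and $\zeta=\sum_jc'_j\hat y_j$, with $\sum c_i=\sum c'_j=0$. Then $\langle\xi^\circ,\zeta^\circ\rangle=-\frac12\sum c_ic'_j\|x_i-y_j\|^2$, and likewise for the images. So \eqref{eq:iso} gives
\begin{equation}\label{eq:polar}
|Q(\xi,\zeta)|\le\frac\Delta2\Big(\sum_i|c_i|\Big)\Big(\sum_j|c'_j|\Big)\max_{i,j}\|x_i-y_j\|^2.
\end{equation}

For $x\in\{p,q\}$ and a unit vector $e\in\T_x\M$, let $\gamma$ be the geodesic with $\gamma(0)=x$ and $\gamma'(0)=e$, and set
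\[
u_t(e):=\frac{\hat\gamma(t)-\hat\gamma(0)}t,\qquad\text{so that}\qquad
u_t(e)-u_{2t}(e)=\frac{2\hat\gamma(t)-\hat\gamma(2t)-\hat\gamma(0)}{2t}.
\]
The first component of this difference is $-\frac1{2t}\int_0^t\int_0^t\gamma''(s+s')\,ds\,ds'$, which has norm at most $t/2$ by (R2). By \eqref{eq:polar}, the value of $Q$ on the difference is at most $8\Delta$ in modulus. Using \eqref{eq:Qbasic}, and (R2) once more, we obtain
\begin{equation}\label{eq:chords}
\|u_t(e)-u_{2t}(e)\|\lesssim t+\eps,\qquad\|u_t(e)^\circ-e\|\le t/2.
\end{equation}
Finally, let $a_i=2^{-i}h$, and let $N\ge0$ be the least index with $a_N\le\eps$. Then $a_N\le\min\{d,\eps\}$. If $N=0$, then $h=d\le\eps$. If $N\ge1$, then $d>\eps$ and $a_N>\eps/2$.

\subsection{First Step: Scales Below $\eps$}

\begin{lemma}\label{lem:fine}
For $x\in\{p,q\}$, there is a map $F_x$ from the unit sphere of $\T_x\M$ onto the unit sphere of $\T_{\Phi(x)}\M'$ such that $\|F_x(e)-u_{a_N}(e)^\Phi\|\lesssim\rho$ for all $e$.
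\end{lemma}

\begin{proof}
Let $N'\ge N$ be least with $t:=a_{N'}\le\eps/(10\sigma)$. Since $\sigma\min\{1,d/\eps\}\ge1$, we have $N'-N\lesssim\rho/\eps$. Summing \eqref{eq:chords} gives $\|u_t(e)-u_{a_N}(e)\|\lesssim\rho$.

By \eqref{eq:iso} and \eqref{eq:chords}, the norm of $u_t(e)^\Phi$ is $1+O(\eps)$. By (R1) for $\M'$, its component normal to $\T_{\Phi(x)}\M'$ has norm at most $\sigma(1+\Delta)t\le\eps/8\le1/16$. Next, $u_t(e)-u_t(-e)$ is a multiple of a chord, and its first component has norm at least $2-t$. As $t\le1/40$,
\[
\langle u_t(e)^\Phi,u_t(-e)^\Phi\rangle\le(1+\Delta)-\tfrac12(1-\Delta)(2-t)^2<-\tfrac15.
\]
So the tangential components of $u_t(e)^\Phi$ and $u_t(-e)^\Phi$ have negative inner product, and in particular are nonzero. Let $F_x(e)$ be the normalized tangential component of $u_t(e)^\Phi$. It is within $O(\eps)$ of $u_t(e)^\Phi$. The map $F_x$ is continuous and satisfies $F_x(e)\ne F_x(-e)$, so it is onto.
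\end{proof}

\subsection{Second Step: The Role of Codimension}

Let $\mu=m-k$. For a unit vector $e\in\T_x\M$ with $x\in\{p,q\}$, define the normalized increments
\[
w_i(e):=\frac{u_{a_i}(e)-u_{a_{i-1}}(e)}{a_i},\qquad1\le i\le N.
\]
By \eqref{eq:chords}, $\|w_i(e)\|\lesssim1$. Each $w_i(e)$ is a zero-sum combination of three points within $2a_i$ of $x$, with coefficients of total modulus $2/a_i^2$.

\begin{lemma}\label{lem:dep}
Let $L\ge1$ and $L\le i_0<\dots<i_\mu\le N-L$ be integers. There is a nonzero $c\in\R^{\mu+1}$ such that
\[
\Big\|\sum_{l=0}^\mu c_lw_{i_l}(e)\Big\|\lesssim2^{-L}\sum_{l=0}^\mu|c_l|.
\]
\end{lemma}

\begin{proof}
Write $w_i=w_i(e)$ and $b=a_{i_\mu}$, so that $2^{L-1}\eps\le b\le1/2$. For nonzero $f\in\T_x\M$, put
\[
s(f):=\frac{\|f\|}2\Big(u_b\big(f/\|f\|\big)-u_b\big(-f/\|f\|\big)\Big),
\]
and put $s(0)=0$. The map $s$ is continuous, odd and positively homogeneous, and $s(f)$ is a multiple of a chord. By \eqref{eq:chords} and \eqref{eq:iso},
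\[
\|s(f)^\circ-f\|\le\|f\|/4,\qquad\|s(f)^\Phi\|\ge\|f\|/2,\qquad\|s(f)\|\lesssim\|f\|.
\]
The space $\R^{\mu+1}\times\T_x\M$ has dimension $m+1$. By the Borsuk--Ulam theorem, there is $(c,f)\ne0$ such that
\[
\xi:=\sum_lc_lw_{i_l}+s(f)\qquad\text{satisfies}\qquad\xi^\Phi=0.
\]
It follows that $\|f\|\lesssim\sum|c_l|$. Hence $c\ne0$, and we may normalize so that $\sum|c_l|=1$.

For $l\le l'$, \eqref{eq:polar} gives
\[
|Q(w_{i_l},w_{i_{l'}})|\lesssim\frac{\Delta a_{i_l}^2}{a_{i_l}^2a_{i_{l'}}^2}\le\frac\Delta{b^2},\qquad
|Q(w_{i_l},s(f))|\lesssim\frac\Delta b,\qquad|Q(s(f),s(f))|\lesssim\Delta.
\]
Since $\xi^\Phi=0$, we conclude that $\|\xi\|^2=-Q(\xi,\xi)\lesssim\Delta/b^2\lesssim4^{-L}$.

It remains to show that $f$ is small. Let $P$ be the orthogonal projection onto $\T_x\M$. The vector $\gamma''(t)$ is normal at $\gamma(t)$ and has norm at most $1$, so (R3) gives $\|P\gamma''(t)\|\le t$. The integral formula for the increments then gives $\|Pw_{i_l}^\circ\|\le a_{i_l}\le2^{-L}$. Therefore
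\[
\tfrac34\|f\|\le\|Ps(f)^\circ\|\le\|\xi\|+2^{-L}\lesssim2^{-L},
\]
and $\|\sum c_lw_{i_l}\|\le\|\xi\|+\|s(f)\|\lesssim2^{-L}$.
\end{proof}

\subsection{Third Step: Scales Above $\eps$}

\begin{lemma}\label{lem:coarse}
Let $e\in\T_p\M$ and $v\in\T_q\M$ be unit vectors, $Y=\|e-v\|$, and $y=u_{a_N}(e)-u_{a_N}(v)$. Then $|Q(y,y)|\lesssim H+\eps Y+\eps^2$.
\end{lemma}

\begin{proof}
Write
\[
y=y_0+\sum_{i=1}^Na_i\big(w_i(e)-w_i(v)\big),\qquad y_0:=u_h(e)-u_h(v).
\]
All the points of $\M$ involved are within $3d$ of one another. By \eqref{eq:polar}, $|Q(y_0,y_0)|\lesssim\Delta d^2/h^2$. This proves the lemma if $N=0$, since then $h=d$.

Suppose that $N\ge1$. Then $\eps<d<1/\eps$, so $d\eps<h^2$ and $d\eps\lesssim H$. Thus $|Q(y_0,y_0)|\lesssim d\eps<h^2$, and \eqref{eq:Qbasic} gives $\|y_0\|\lesssim Y+h$. Let each of $(w_i)$ and $(z_j)$ denote either of the sequences $(w_i(e))$ and $(w_i(v))$. By \eqref{eq:Qbasic} and \eqref{eq:polar},
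\[
\sum_ja_j|Q(y_0,z_j)|\lesssim\sum_j\min\Big\{(Y+h)a_j,\frac{\Delta d^2}{ha_j}\Big\}\lesssim d\eps\sqrt{\frac{Y+h}h}\lesssim d\eps+\eps Y.
\]
In the last inequality we used $Y\le2$ if $d\ge1$, and $\sqrt{d(Y+d)}\le Y+d$ if $d<1$.

It remains to prove that $\sum_{i,j}a_ia_j|A_{ij}|\lesssim H$, where $A_{ij}:=Q(w_i,z_j)$. Let $J\ge0$ be the integer with $2^J\le h^2/(d\eps)<2^{J+1}$. Again by \eqref{eq:Qbasic} and \eqref{eq:polar},
\begin{equation}\label{eq:entries}
|A_{ij}|\lesssim\min\Big\{1,\frac{\Delta d^2}{a_i^2a_j^2}\Big\}\le\min\{1,4^{i+j-J}\}.
\end{equation}
For $r\in\mathbb Z$, let $S_r$ be the sum of $|A_{ij}|$ over the antidiagonal $i+j=J+r$. On this antidiagonal $a_ia_j\le2d\eps\,2^{-r}$. We claim that
\begin{equation}\label{eq:Sr}
S_r\lesssim\min\{J+1,\mu\}\,(1+|r|)\min\{1,4^r\}.
\end{equation}
Given this, $\sum a_ia_j|A_{ij}|\lesssim d\eps\min\{J+1,\mu\}\sum_r(1+|r|)2^{-|r|}\lesssim H$, as required.

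The antidiagonal has at most $J+|r|$ entries, so \eqref{eq:Sr} with $J+1$ follows from \eqref{eq:entries}. For the bound with $\mu$, we show that there is an absolute constant $K$ with the following property:
\begin{quote}
For every integer $g\ge1$, at most $3g(\mu+1)$ entries of the antidiagonal exceed $K4^{|r|}2^{-g}$ in modulus.
\end{quote}
Suppose that there are more, and set $L=g(\mu+1)$. More than $L$ of them have row index in $[L,N-L]$. So we can choose $\mu+1$ of them whose rows $i_0<\dots<i_\mu$ lie in this interval and are at least $g$ apart. Take $c$ from Lemma~\ref{lem:dep}, let $l_*$ maximize $2^{gl}|c_l|$, and rescale so that $|c_{l_*}|=1$. Then $|c_l|\le2^{g(l_*-l)}$ for all $l$, and $\sum|c_l|\le2\cdot2^{g\mu}$.

Consider the column $j=J+r-i_{l_*}$. By \eqref{eq:entries},
\[
|c_lA_{i_lj}|\lesssim
\begin{cases}
2^{-g(l-l_*)},&l>l_*,\\
2^{g(l_*-l)}\cdot4^r4^{-g(l_*-l)},&l<l_*.
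\end{cases}
\]
These terms sum to $O(4^{|r|}2^{-g})$. On the other hand, Lemma~\ref{lem:dep} gives
\[
\Big|\sum_lc_lA_{i_lj}\Big|=\Big|Q\Big(\sum_lc_lw_{i_l},z_j\Big)\Big|\lesssim2^{-L}2^{g\mu}=2^{-g}.
\]
Hence $|A_{i_{l_*}j}|\lesssim4^{|r|}2^{-g}$, which is a contradiction if $K$ is large enough.

Now sort the antidiagonal by decreasing modulus, and cut it into blocks of $3(\mu+1)$ entries numbered $g=0,1,\dots$. The entries of block $g$ are $O(\min\{1,4^r,4^{|r|}2^{-g}\})$. The blocks with $g\le4|r|$ contribute $O(\mu(1+|r|)\min\{1,4^r\})$, and the rest contribute $O(\mu4^{-|r|})$. This proves \eqref{eq:Sr}.
\end{proof}

\subsection{Completing the Proof}

Keep the notation of Lemma~\ref{lem:coarse}, and let $Y'=\|F_p(e)-F_q(v)\|$. By \eqref{eq:range}, \eqref{eq:chords} and Lemmas~\ref{lem:fine} and~\ref{lem:coarse},
\[
\big|\|y^\circ\|-Y\big|\lesssim\rho,\qquad\big|\|y^\Phi\|-Y'\big|\lesssim\rho,\qquad
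\big|\|y^\Phi\|^2-\|y^\circ\|^2\big|\lesssim H+\rho Y+\rho^2.
\]
In particular, $\|y^\circ\|+\|y^\Phi\|\lesssim Y+\rho+\sqrt H$. It follows that $|Y'^2-Y^2|\lesssim H+\rho Y+\rho^2$. So there are absolute constants $C,C'$ such that, for all $e$ and $v$,
\[
\max\{Y-C\rho,0\}^2-C'(H+\rho^2)\le Y'^2\le Y^2+2C\rho Y+C'(H+\rho^2).
\]
Both outer expressions are nondecreasing in $Y$, so we may apply $\max_e\min_v$ throughout. This replaces $Y$ with $D:=D[\T_p\M,\T_q\M]$. Because $F_p$ and $F_q$ are onto, it replaces $Y'$ with $D':=D[\T_{\Phi(p)}\M',\T_{\Phi(q)}\M']$. Hence
\[
2\E(p,q)=|D'^2-D^2|\lesssim H+\rho D+\rho^2.
\]
By (R3), $D\le\min\{d,\sqrt2\}\le2h$. This proves Theorem~\ref{thm:upper}.

\section{Proof of Theorem \ref{thm:lower}\\ (Matching Examples)}\label{app:lower}

We construct one example with $\E\gtrsim H$ and another with $\E\gtrsim\min\{1,h\rho+\rho^2\}$. The better of the two proves the theorem. Unused coordinates of $\R^n$ and $\R^m$ are set to zero and ignored by $\Phi$. Throughout, $\kappa>0$ is a sufficiently small absolute constant, and implied constants do not depend on it unless stated otherwise.

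Let $\mathbb S\subset\R^{k+1}$ be a round sphere of radius $4\max\{1,d\}$, and take $p_0,q_0\in\mathbb S$ at distance $d$. Let $e,v$ be consistently oriented unit tangents at $p_0,q_0$ to the great circle through these points. Let $W$ be the orthogonal complement of $\mathrm{span}\{e,v\}$ in $\R^{k+1}$. Then
\[
\T_{p_0}\mathbb S=W\oplus\R e,\qquad\T_{q_0}\mathbb S=W\oplus\R v,\qquad\langle e,v\rangle=1-h^2/32.
\]
Both examples are graphs $\M=\{(x,g(x)):x\in\mathbb S\}$ of smooth maps $g$ on $\R^{k+1}$ with $g(p_0)=g(q_0)=0$. We take $p=(p_0,0)$ and $q=(q_0,0)$. In both examples, the tangent spaces at $p$ and $q$, and their images, are orthogonal sums of $W$ and a line. So the angles of interest are angles between lines.

\begin{lemma}\label{lem:graph}
If $\|Dg\|\le1$ and $\|D^2g\|\le1/2$ on $\R^{k+1}$, then $\rch(\M)\ge1$.
\end{lemma}

\begin{proof}
For $x,y\in\mathbb S$, write $y-x=t+\nu$ with $t\in\T_x\mathbb S$ and $\|\nu\|\le\|y-x\|^2/8$. By Taylor's theorem, the chord $(y-x,g(y)-g(x))$ differs from the tangent vector $(t,Dg(x)t)$ by at most $2\|\nu\|+\|y-x\|^2/4\le\|y-x\|^2/2$. Now apply (R1).
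\end{proof}

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For a point $z$, a unit vector $f$ and $a>0$, define the bump
\[
b_{z,f,a}(x):=a\langle x-z,f\rangle\,\chi(\|x-z\|/a).
\]
It vanishes for $\|x-z\|\ge a/4$, is bounded in modulus by $a\|x-z\|$, and has gradient $af$ at $z$. Its gradient is $O(a)$ everywhere. Its Hessian is $O(1)$ and vanishes outside the shell $a/8<\|x-z\|<a/4$. These shells are disjoint for values of $a$ that differ by powers of two.

\subsection{First Example: Pairs of Scales}\label{app:first}

Let $\eta=\min\{\eps,h^2/d\}$ and
\[
N=\min\Big\{\Big\lfloor\frac{m-k-1}2\Big\rfloor,\ 1+\Big\lfloor\log_2\frac{h^2}{d\eta}\Big\rfloor\Big\}\ge1.
\]
Then $Nd\eta\gtrsim H$. This is clear if $\eta=\eps$, and otherwise $d\eta=h^2\ge H$.

For $0\le i<N$, put $a_i=2^{-i}h$ and $a'_i=d\eta/a_i$. All these numbers are at most $h$. Define $g=(\alpha,\beta)$, with values in $\R^N\times\R^N$, by
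\[
\alpha_i=\kappa\,b_{p_0,e,a_i},\qquad\beta_i=\kappa\,b_{q_0,v,a'_i},
\]
and let $\Phi(x,\alpha,\beta)=(x,\alpha+\beta)$. Then $\|\Phi\|=\sqrt2$, and at most $k+1+2N\le m$ coordinates are used. The scales form geometric sequences and the shells are disjoint, so $\|Dg\|,\|D^2g\|\lesssim\kappa$. Lemma~\ref{lem:graph} gives $\rch(\M)\ge1$.

{\bf Distances.} The supports of $\alpha$ and $\beta$ are disjoint. So $\Phi$ changes the squared distance between the points over $x$ and $y$ by
\begin{equation}\label{eq:cross}
2\langle\alpha(x)-\alpha(y),\beta(x)-\beta(y)\rangle=-2\langle\alpha(x),\beta(y)\rangle-2\langle\alpha(y),\beta(x)\rangle.
\end{equation}
Suppose that $\langle\alpha(x),\beta(y)\rangle\ne0$. Then $\|x-y\|\ge d/2$. Put $s=\|x-p_0\|$ and $t=\|y-q_0\|$, and let $\nu\ge1$ be the number of indices $i$ with $4s<a_i$ and $4t<a'_i$. Only these indices contribute, and each contributes at most $\kappa^2d\eta\,st$. Using the largest of them to bound $s$ and the smallest to bound $t$, we get $st\le2^{1-\nu}d\eta/16$. Therefore
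\[
|\langle\alpha(x),\beta(y)\rangle|\le\kappa^2d^2\eta^2\,\nu2^{1-\nu}/16\le\kappa^2\Delta\|x-y\|^2/4.
\]
The other term is bounded in the same way, and \eqref{eq:iso} follows.

{\bf Angles.} Write $\mathbf a=(a_i)$ and $\mathbf a'=(a'_i)$. The tangent lines orthogonal to $W$ are spanned by $(e,\kappa\mathbf a,0)$ and $(v,0,\kappa\mathbf a')$. Their images are $(e,\kappa\mathbf a)$ and $(v,\kappa\mathbf a')$. The lengths of these vectors are unchanged and at most $\sqrt2$. Their inner product is positive, and increases by $\kappa^2\langle\mathbf a,\mathbf a'\rangle=\kappa^2Nd\eta$. Once $\kappa$ is fixed, this gives $\E(p,q)\gtrsim H$.

\subsection{Second Example: A Spiral}

Place the origin at $p_0$. Let
\[
\eta=\min\{\eps,\sigma d\},\qquad a=\min\{d,\eps\},\qquad\lambda=\sqrt{\sigma^2-1}.
\]
Then $a\le h$ and $1\le\sigma a/\eta\le\sigma$. Set
\[
N=\min\Big\{\Big\lfloor\frac1\eta\Big\rfloor,\ 1+\Big\lfloor\log_2\frac{\sigma a}\eta\Big\rfloor\Big\},\qquad
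\psi(x)=\kappa\eta\sum_{i=0}^{N-1}\chi(2^i\|x\|/a).
\]
The value $\psi_0:=\psi(0)=\kappa\eta N$ satisfies
\begin{equation}\label{eq:psi0}
\kappa\min\{1,\rho\}\lesssim\psi_0\le\kappa.
\end{equation}
This is clear if $\eta=\eps$, and otherwise $\eta=\sigma d\ge\rho$.

The derivatives of the summands of $\psi$ are supported in disjoint shells, so
\[
\|\nabla\psi(x)\|\lesssim\kappa\eta/\|x\|,\qquad\|D^2\psi(x)\|\lesssim\kappa\eta/\|x\|^2.
\]
Both derivatives vanish for $\|x\|\le\eta/(8\sigma)$. If exactly $\nu\ge1$ summands are nonzero at $x$, then $\|x\|\le2^{1-\nu}a/4$. Hence $\|x\|\psi(x)\le\kappa\eta a$. Define
\[
\Theta(x)=\langle x,e\rangle\big(\cos\psi(x)-1,\ \sin\psi(x)\big),\qquad\beta=\kappa\,b_{q_0,v,h},\qquad g=(\beta,\Theta/\lambda).
\]
The bounds on $\psi$ give $\|D\Theta\|\lesssim\kappa\eta N$ and $\|D^2\Theta\|\lesssim\kappa\sigma$. Since $N\le\sigma\le2\lambda$, we have $\|D(\Theta/\lambda)\|\lesssim\kappa\eta$ and $\|Dg\|,\|D^2g\|\lesssim\kappa$. Thus $\M\subset\R^{k+4}$ has reach at least $1$. Let $\Phi:\R^{k+4}\to\R^{k+2}$ be given by
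\[
\Phi(x,b,z_1,z_2)=(x+\lambda z_1e,\ b-\lambda z_2).
\]
Its norm is $\sqrt{1+\lambda^2}=\sigma$.

{\bf Distances.} On $\M$, the map $\Phi$ rotates the $e$-component of $x$ through the angle $\psi(x)$ into the last coordinate. Write $\delta f=f(x)-f(y)$ for any function $f$. Expanding the squares shows that $\Phi$ changes the squared distance between the points over $x$ and $y$ by
\[
2\langle x,e\rangle\langle y,e\rangle(1-\cos\delta\psi)-2\,\delta\beta\,\delta\Theta_2-\|\delta\Theta\|^2/\lambda^2.
\]
Each of the three terms is $O(\kappa^2\Delta\|x-y\|^2)$, for the following reasons.
\begin{itemize}
\item The first vanishes if $x$ or $y$ is zero. Otherwise, $|\delta\psi|\lesssim\kappa\eta\,|\log(\|x\|/\|y\|)|$ because $\psi$ is radial, and we use the inequality $st\log^2(s/t)\le(s-t)^2$ for $s,t>0$.
\item The second vanishes unless one point is within $a/4$ of $p_0$ and the other is within $h/4$ of $q_0$. In that case $\|x-y\|\ge h/2$, $|\delta\beta|\le\kappa h^2$ and $|\delta\Theta_2|\le\kappa\eta a\le\kappa\Delta$.
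\item The third is controlled by $\|D(\Theta/\lambda)\|\lesssim\kappa\eta$.
\end{itemize}
So \eqref{eq:iso} holds for small $\kappa$.

{\bf Angles.} The tangent lines orthogonal to $W$ are spanned by
\[
\Big(e,\ 0,\ \frac{\cos\psi_0-1}\lambda,\ \frac{\sin\psi_0}\lambda\Big)\qquad\text{and}\qquad(v,\kappa h,0,0).
\]
Their images are $(e\cos\psi_0,-\sin\psi_0)$ and $(v,\kappa h)$. Put $\ell=\sqrt{1+\kappa^2h^2}$. Since $\lambda^2\ge3$, the cosine before applying $\Phi$ is
\[
\frac{\langle e,v\rangle}{\ell\sqrt{1+2(1-\cos\psi_0)/\lambda^2}}\ge\frac{\langle e,v\rangle}\ell\Big(1-\frac{1-\cos\psi_0}3\Big).
\]
Afterwards it is $(\langle e,v\rangle\cos\psi_0-\kappa h\sin\psi_0)/\ell$, which is positive for small $\kappa$. Therefore
\[
\E(p,q)\ge\frac1\ell\Big(\frac23\langle e,v\rangle(1-\cos\psi_0)+\kappa h\sin\psi_0\Big).
\]
Once $\kappa$ is fixed, \eqref{eq:psi0} gives $\E(p,q)\gtrsim\min\{1,\rho^2+h\rho\}$. This proves Theorem~\ref{thm:lower}.

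\section{Proof of Theorem \ref{thm:typical}\\ (Random Pairs of Points)}\label{app:typical}

Rescale so that $\rch(\M)=1$. By (R2), a geodesic of length $1$ has endpoints at least $1/2$ apart, so $\diam(\M)\ge1/2$.

Let $\Omega$ be the unit tangent bundle of $\M$, equipped with the law of $(p,e)$. This is the Liouville measure, which the geodesic flow preserves. The flow therefore acts on $L^2(\Omega)$ as a unitary group $e^{it\Lambda}$, with $\Lambda$ self-adjoint and $\Lambda1=0$. For smooth $X$, the derivative along the flow is $\dot X=i\Lambda X$. Operators act on vector-valued functions coordinatewise, and $\|\cdot\|_2$ denotes the $L^2$ norm.

{\bf Frequencies.} Let $X_0(p,e)=p$ and $X_1(p,e)=\Phi(p)$, so that $\dot X_0=e$ and $\dot X_1=D\Phi(p)e$. Let $X$ be either of these, and let $\nu$ be its spectral measure for $\Lambda$, summed over coordinates. By (R2), a unit-speed geodesic satisfies $\langle\gamma'(s),\gamma'(t)\rangle\ge1-(s-t)^2/2$. Integrating gives $\|\gamma(\eps)-\gamma(0)\|^2\ge\eps^2(1-\Delta/12)$. By \eqref{eq:iso},
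\[
\int\omega^2\,d\nu(\omega)=\|\dot X\|_2^2\le1+\Delta,
\]
\[
\int\frac{4\sin^2(\eps\omega/2)}{\eps^2}\,d\nu(\omega)=\frac{\|e^{i\eps\Lambda}X-X\|_2^2}{\eps^2}\ge(1-\Delta)(1-\Delta/12).
\]
Subtracting gives $\int\omega^2\min\{1,\Delta\omega^2\}\,d\nu(\omega)\lesssim\Delta$. If $P$ is the spectral projection of $\Lambda$ onto $[-1/\eps,1/\eps]$, it follows that
\begin{equation}\label{eq:freq}
\|\dot X-P\dot X\|_2\lesssim\eps,\qquad\|\Lambda^2PX\|_2\lesssim1.
\end{equation}

{\bf Inner products.} For vector-valued $U,V$ on $\Omega$, let $U\odot V=\sum_jU_j\otimes V_j$, a function on $\Omega\times\Omega$. By Cauchy--Schwarz, $\|U\odot V\|_2\le\|U\|_2\|V\|_2$. We must bound the norm of
\[
G:=\dot X_1\odot\dot X_1-\dot X_0\odot\dot X_0.
\]
Let $K=\frac12(\|p-q\|^2-\|\Phi(p)-\Phi(q)\|^2)$. Then $\|K\|_2\le\Delta\diam(\M)^2$, and $K$ equals $X_1\odot X_1-X_0\odot X_0$ plus functions of one variable. The operator $T=\Lambda P\otimes\Lambda P$ is bounded and self-adjoint, and it annihilates functions of one variable. Hence
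\[
-TK=P\dot X_1\odot P\dot X_1-P\dot X_0\odot P\dot X_0,\qquad
T^2K=\Lambda^2PX_1\odot\Lambda^2PX_1-\Lambda^2PX_0\odot\Lambda^2PX_0.
\]
By \eqref{eq:freq}, $\|G+TK\|_2\lesssim\eps$ and $\|T^2K\|_2\lesssim1$. Moreover,
\[
\|TK\|_2^2\le\|K\|_2\|T^2K\|_2\lesssim\Delta\diam(\M)^2.
\]
Thus $\|G\|_2\lesssim\eps\diam(\M)$, which is the first claim.

{\bf Angles.} Fix $p,q$ and orthonormal bases of their tangent spaces. Let $A$ and $A'$ be the $k\times k$ matrices of the forms $\langle e,v\rangle$ and $\langle D\Phi(p)e,D\Phi(q)v\rangle$. The original cosine is the smallest singular value of $A$. On each tangent space the singular values of $D\Phi$ are $1+O(\Delta)$, so the new cosine is within $O(\Delta)$ of the smallest singular value of $A'$. Hence $\E(p,q)\lesssim\Delta+\|A'-A\|_F$. The squared Frobenius norm here is $k^2$ times the mean of $G^2$ over $e$ and $v$. This gives the second claim.

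{\bf An example.} Use the notation of Appendix~\ref{app:lower} with $k=d=1$. Take $g=(\alpha,\beta)$, where
\[
\alpha=\kappa\,b_{p_0,e,1},\qquad\beta(x)=\kappa\Delta\,\chi(\|x-q_0\|)\sin\big(\langle x-q_0,v\rangle/\eps\big),
\]
and let $\Phi(x,\alpha,\beta)=(x,\alpha+\beta)$. For small $\kappa$, Lemma~\ref{lem:graph} applies and $\diam(\M)\le9$. The change \eqref{eq:cross} is $O(\kappa^2\Delta)$ and vanishes unless $\|x-y\|\ge1/2$, so \eqref{eq:iso} holds.

Fix such a $\kappa$, and let $x,y\in\mathbb S$ be within $1/8$ of $p_0,q_0$ respectively. The derivatives of $\alpha$ at $x$ and of $\beta$ at $y$ along the circle have moduli at least $\kappa/2$ and $(\kappa\eps/2)|\cos(\langle y-q_0,v\rangle/\eps)|$. As in Appendix~\ref{app:first}, $\Phi$ preserves the lengths of the two tangent vectors and changes their inner product, which stays positive, by the product of these derivatives. So the points over $x$ and $y$ have
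\[
\E\gtrsim\eps\,\big|\cos(\langle y-q_0,v\rangle/\eps)\big|.
\]
Such pairs have probability bounded below, and the mean of $\cos^2$ over any interval centered at zero exceeds $1/3$. Hence $\mathbb E\,\E(p,q)^2\gtrsim\Delta$. This proves Theorem~\ref{thm:typical}.

\end{document}
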